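# Optimal Adversarial Risk on an Unknown Manifold from Polynomially Many Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** When data lie on a manifold, part of the adversarial risk comes from perturbations that leave the manifold. Removing this part seems to require learning the manifold, which classically takes a number of samples exponential in its dimension $d$. We show that polynomially many samples suffice. The inputs are the image of a Gaussian vector under an unknown bi-Lipschitz generator, whose curvature relative to the radius of the data is at most $\kappa$. The labels are arbitrary. From $d^{O(1)}$ samples, in any ambient dimension, one can learn a classifier whose risk against all ambient perturbations is at most the best possible in-manifold risk, up to an arbitrarily small slack in risk and budget. For nearly isometric generators the sample complexity is $d^{\Theta(\kappa^2)}$. The lower bound uses normal perturbations only, and it holds even if the learner is given a classifier that is accurate and robust within the manifold. The main tool is a dimension-free estimate: the low-degree Hermite coefficients of a generator determine its tangent spaces in operator norm.

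## 1 Introduction

Accurate classifiers can often be fooled by very small changes of the input [16]. Most defenses therefore minimize the *adversarial risk*, the probability that some admissible perturbation causes an error [12]. It is natural to ask how much of this risk is forced by the data, and how many samples are needed to remove the rest.

Zhang et al. [21] approached the first question through the manifold assumption. They bounded the adversarial risk by the standard risk, the in-manifold risk at twice the budget, and two terms caused by normal perturbations. They proposed training against normal perturbations, which would improve robustness at no cost in accuracy. Their algorithm takes the normal spaces as given. In applications the manifold is unknown, and its dimension $d$ can be large. Classical reconstruction guarantees need a sample that covers the manifold at the scale of its radius of curvature. For curvature $\kappa$ this means $\kappa^{\Theta(d)}$ points.

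In this paper we show that the exponential cost can be avoided. We use the standard generative form of the manifold assumption [6, 15], in which the input is a smooth function of a Gaussian latent vector. The generator is unknown and belongs to no parametric family, and the labels are arbitrary. We prove that a number of samples polynomial in $d$ brings the *ambient* adversarial risk down to the optimal *in-manifold* risk, at almost the same budget. We also determine the price of curvature. For nearly isometric generators the sample complexity is $d^{\Theta(\kappa^2)}$, so dimension and curvature exchange their classical roles. A pessimistic example shows that normal perturbations alone can force this price.

At these sample sizes the learner never sees two nearby points, so it cannot estimate the manifold locally. Our argument is global. It concerns sample complexity only, and the learner is not computationally efficient.

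### 1.1 Related Works

**Robustness under the Manifold Assumption.** Tanay and Griffin [17] explained adversarial examples by decision boundaries that tilt toward the data. Our lower bound builds on their picture. Stutz et al. [15] separated on-manifold from off-manifold attacks empirically. Fawzi et al. [6] bounded the robustness attainable under a Gaussian generator. They also showed that projecting onto a *known* manifold converts in-manifold robustness into ambient robustness at half the budget. Khoury and Hadfield-Menell [8] gave guarantees for samples that cover the manifold. Li et al. [11] proved worst-case lower bounds on the size of robust networks that are exponential in the intrinsic dimension.

**Manifold Learning.** The known guarantees for recovering topology [14], fitting a manifold [13], estimating tangent spaces [1] and estimating a distribution on an unknown manifold [18] treat $d$ as small or fixed. The same is true of nonparametric rates for adversarial classification [22].

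**Learning in High Dimension.** The closest results in our regime concern flat supports. Bizeul and Klartag [5] learn Lipschitz functions from polynomially many samples under log-concave measures that admit good polynomial approximation. Lange and Vasilyan [10] learn halfspaces robustly under subgaussian log-concave inputs. Lange, Marcussen and Vasilyan [9] learn general robust classifiers and Lipschitz functions under Gaussian inputs, with a conditional extension to strongly log-concave ones. Unlike ours, these learners are computationally efficient. We know of no earlier bound polynomial in $d$ for optimal robust classification on an unknown curved manifold.

Two ingredients of our proof are borrowed. Lemma 1 uses the barrier regularization of the top eigenvalue from spectral sparsification [4, 2]. Lemma 4 adapts the classical device of matching averaged derivatives and iterating the Poincaré inequality [19].

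## 2 ROBUST LEARNING ON AN UNKNOWN MANIFOLD

We first describe the data and the risks. The main results are in Section 2.3.

### 2.1 Data Manifold

We write $|\cdot|$ for the Euclidean norm of a vector and the Hilbert–Schmidt norm of a matrix or tensor, and $\|\cdot\|$ for the operator norm. Throughout, $d\ge2$ and $G\sim N(0,I_d)$.

**Definition 1 (Generator).** Let $L\ge\lambda\ge1$ and $\kappa\ge1$, and put $\rho=\sqrt d/\kappa$. The class $\mathcal G(L,\lambda,\kappa)$ consists of the $C^1$ maps $F:\mathbb R^d\to\mathbb R^D$ such that, for all $u,v,h$,

- **(A1)** $|u-v|/L\le|F(u)-F(v)|\le|u-v|$,
- **(A2)** $\|DF(u)-DF(v)\|\le|u-v|/\rho$,
- **(A3)** $|DF(u)h|\ge|h|/\lambda$.

Condition (A3) with $\lambda=L$ follows from (A1), so it only gives a name to the local distortion. Locally isometric generators have $\lambda=1$.

The data manifold is $\mathcal M=F(\mathbb R^d)$. Its normal space $N_x\mathcal M$ at $x=F(u)$ is the orthogonal complement of the range of $DF(u)$. An example is a pair $(X,Y)$ with $X=F(G)$ and $Y\in\{-1,1\}$. The conditional law of $Y$ is arbitrary.

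The data have radius of order $\sqrt d$, and $\mathcal M$ has reach at least $\rho/L^2$ by Federer's criterion [7]. If we divide all lengths by $\sqrt d$, the assumptions say only that $F$ is bi-Lipschitz and $DF$ is $\kappa$-Lipschitz. With fewer than $e^{cd}$ samples, all pairwise distances exceed $\sqrt d/L$ with high probability.

### 2.2 Robustness and Risk

We use the risks of [21], with closed balls.

**Definition 2 (Adversarial, In-manifold and Normal Risk).** Let $B_\epsilon(x)$ be the ball of radius $\epsilon$ around $x$ in $\mathbb R^D$. For a Borel score function $f:\mathbb R^D\to\mathbb R$,
$$R_{adv}(f,\epsilon)=\mathbb P\big(\exists x'\in B_\epsilon(X):\ Yf(x')\le0\big).$$
The in-manifold risk $R^{in}_{adv}(f,\epsilon)$ also requires $x'\in\mathcal M$. The normal risk $R^{nor}_{adv}(f,\epsilon)$ instead requires $0\ne x'-X\in N_X\mathcal M$. The standard risk is $R_{std}(f)=\mathbb P(Yf(X)\le0)$.

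**Definition 3 (Optimal Risks).** Taking infima over all Borel $f$, put
$$R_*(\epsilon)=\inf_fR_{adv}(f,\epsilon),\qquad R^{in}_*(\epsilon)=\inf_fR^{in}_{adv}(f,\epsilon).$$

Clearly $R^{in}_*\le R_*$. A learner receives independent examples and knows the numerical parameters, but not $F$.

### 2.3 Main Result: Polynomial Sample Complexity

**Theorem 1 (Robust Learning).** *Let $L\ge\lambda\ge1$, $\kappa\ge1$, $\epsilon>0$ and $\delta\in(0,1)$. There are learners with the following guarantees. Each holds with probability at least $1-\delta$, for every $D$, every $F\in\mathcal G(L,\lambda,\kappa)$ and every law of the labels.*

*(i) There is $C=C(L,\kappa,\epsilon,\delta)$ such that, for $d\ge C$, a sample of size $d^{C}$ yields $\hat f$ with*
$$R_{adv}(\hat f,\epsilon)\le R^{in}_*\big((1+\delta)\epsilon\big)+\delta .$$

*(ii) There is $C=C(L,\epsilon,\delta)$ such that, for $d\ge C\kappa^2$, a sample of size $d^{C\kappa^2}$ yields $\hat f$ with*
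$$R_{adv}(\hat f,\epsilon)\le R^{in}_*\big((1+\delta)\lambda\epsilon\big)+\delta .$$

**Remark:**

1. The learner faces every ambient perturbation. Its competitor knows the distribution and faces only in-manifold perturbations. The right-hand sides contain no term for normal perturbations.
2. Budgets of constant order are the relevant ones. If $\epsilon\ge\sqrt{2\log(1/\delta)}$, Gaussian isoperimetry shows that a constant classifier is already optimal within $\delta$ (compare [6]).
3. The factor $1+\delta$ is the slack used in tolerant robust learning [3]. We have not optimized the constants $C$, which our proof makes exponential in a polynomial of the parameters and their inverses.

It is natural to hope that curvature can be removed from the exponent, at least when a good in-manifold classifier is already available. The next theorem rules this out.

**Theorem 2 (Tightness).** *For every $\lambda\in(1,2]$ there is $c>0$ with the following property. Let $\kappa\ge1/c$ and $\epsilon>0$, let $d$ be large enough in terms of $\lambda,\kappa,\epsilon$, and let $D=d^2+d$. For every learner using at most $d^{c\kappa^2}$ samples, there are $F\in\mathcal G(2,\lambda,\kappa)$ and deterministic labels such that*

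1. *the fixed linear classifier $f_0(x)=x_D$ has $R_{std}(f_0)=0$,*
2. *$R^{in}_{adv}(f_0,r)\le2r$ for every $r>0$, and*
3. *$R_*(r)\le2r$ for every $r>0$,*

*but the output of the learner satisfies $\mathbb E\,R^{nor}_{adv}(\hat f,\epsilon)\ge0.49$.*

In particular, no polynomial bound holds for all bi-Lipschitz generators.

### 2.4 Sample Complexity when $F$ is Nearly Isometric

When the local distortion is small, the two theorems match.

**Corollary 1.** *Fix $L\ge2$, $0<\epsilon\le1/100$ and $0<\delta\le1/10$. Let $n(d,\kappa)$ be the least sample size for which some learner achieves the guarantee of Theorem 1(i) on $\mathcal G(L,1+\delta/3,\kappa)$ in every ambient dimension. There are $c,C>0$, independent of $d$ and $\kappa$, such that for all large $\kappa$ and all $d\ge d_0(\kappa)$,*
$$d^{c\kappa^2}\le n(d,\kappa)\le d^{C\kappa^2}.$$

*Proof.* For the upper bound, apply Theorem 1(ii) with $\delta/3$ and note that $(1+\delta/3)^2\le1+\delta$. On the distributions of Theorem 2, the guarantee would give $\mathbb E R^{nor}_{adv}\le\mathbb E R_{adv}\le2(1+\delta)\epsilon+2\delta<0.49$. This proves the lower bound. ∎

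Appendix B gives consequences for Lipschitz regression and for embedded spheres.

### 2.5 Proofs of Theorems 1 and 2

We outline the proof of Theorem 1, which is given in full in Appendix A, and then prove Theorem 2.

#### 2.5.1 Proof Sketch of Theorem 1

- **Few numbers determine the geometry.** Suppose two generators have nearly equal Hermite coefficients up to degree $O(\kappa^2)$. Then, at most latent points, their values differ by a small fraction of $\rho$ and their Jacobians are close in operator norm. Unlabeled samples give a list of $\exp(d^{O(\kappa^2)})$ generators that contains such a *proxy* for $F$.
- **A proxy gives an encoder.** Project onto the manifold of the proxy and read off the latent coordinate $\Psi(x)$. The code $U=\Psi(F(G))$ can differ from $G$ by order $\sqrt d$, far more than the budget. Its *derivative* in $G$, however, is close to the identity, and $\Psi$ nearly ignores normal perturbations.
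- **The derivative is enough.** A near-optimal classifier is described by a Lipschitz function of $G$, which is close to a polynomial of bounded degree. By the Poincaré inequality, this polynomial and all its derivatives are reproduced by a different polynomial $Q$ evaluated at $U$.

The learner minimizes the empirical adversarial risk over finitely many classifiers $Q\circ\Psi$.

#### 2.5.2 Proof of Theorem 2

The label will be stored robustly along a direction $a(g)$ that turns as one moves on the manifold. It will also be stored, with very small magnitude, in the last coordinate.

Put $\omega=\min(\lambda-1,1/10)$, $\varrho=2\rho$, $m=d^2$ and $k=\lfloor c_1\kappa^2\rfloor$, where $c_1=c_1(\omega)$ is small. Choose $c$ so that $\kappa\ge1/c$ implies $k\ge8$ and $c\kappa^2\le k/4$. Limits are taken as $d\to\infty$, and $C$ denotes absolute constants.

**A Random Direction Field.** For $g\in\mathbb R^{d-1}$ put $\xi=g/\sqrt{d-1}$ and
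$$\psi(g)=\frac{(2\xi,\ 1-|\xi|^2)}{1+|\xi|^2},\qquad\Phi(g)=\psi(g)^{\otimes k}.$$
Both are unit vectors. Along a unit direction, the derivatives of $\psi$ satisfy $\psi'\perp\psi$, $|\psi'|\le C/\sqrt d$ and $|\psi''|\le C/d$. Tensor products of copies of $\psi$ and $\psi'$ with $\psi'$ in different sets of positions are orthogonal. Hence $|\Phi'|\le C\sqrt{k/d}$ and $|\Phi''|\le Ck/d$.

The tensors $\Phi$, $\sqrt d\,\Phi'$ and $d\,\Phi''$ all lie in
$$T=Ck^2\operatorname{conv}\{v_1\otimes\dots\otimes v_k:\ |v_i|\le1\},$$
whose Gaussian width is $w(T)=O_k(\sqrt d)$. Let $A$ have $m$ rows and independent $N(0,1/m)$ entries. The matrix deviation inequality [20, Theorem 9.1.1] gives
$$\mathbb E\sup_{x\in T}\big||Ax|-|x|\big|\le Cw(T)/\sqrt m=o(1).$$
Call $A$ *regular* if this supremum is at most $1/2$. This has probability $1-o(1)$.

Put $\tilde a=A\Phi$ and $a=\tilde a/|\tilde a|$. For regular $A$ we have $|\tilde a|\ge1/2$ everywhere, and therefore $\|Da\|\le C\sqrt{k/d}$ and $\|D^2a\|\le Ck/d$. For small $c_1$ this gives
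$$\varrho\|Da\|\le\omega,\qquad\varrho^2\|D^2a\|\le\omega.\tag{1}$$

**The Generator.** Let $\alpha(\theta)=\min(|\theta|/\varrho,\pi/2)$, $b_1(\theta)=\int_0^\theta\cos\alpha$ and $b_2(\theta)=\int_0^\theta\sin\alpha$. Then $|b_1|\le\varrho$, and $b_2(\theta)$ has the sign of $\theta$. Define
$$F_0(g,\theta)=\big(g,\ b_1(\theta)a(g),\ b_2(\theta)\big),\qquad F=\frac{F_0}{1+\omega},\qquad Y=\operatorname{sign}\theta.$$

Let $A$ be regular. Since $a^\top Da=0$,
$$|DF_0(h,\tau)|^2=|h|^2+\tau^2+b_1^2|Da\,h|^2.$$
So the singular values of $DF_0$ lie in $[1,1+\omega]$. This gives (A3) and the upper bound in (A1).

The planar curve $(b_1,b_2)$ has its unit tangent in the first quadrant, so its chords have length at least $|\theta-\theta'|/\sqrt2$. Also $|b_1(\theta')(a(g)-a(g'))|\le\omega|g-g'|$. Thus $F$ has lower Lipschitz constant at least $(2^{-1/2}-\omega)/(1+\omega)\ge1/2$.

Finally, by (1), the Lipschitz constant of $DF_0$ is at most
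$$\varrho^{-1}+\sup\|Da\|+\varrho\sup\|D^2a\|\le(1+2\omega)/\varrho\le1/\rho.$$
Hence $F\in\mathcal G(2,\lambda,\kappa)$.

**In-manifold and Optimal Risks Are Small.** On $\mathcal M$, the function $f_0$ has the sign of $\theta$, so $R_{std}(f_0)=0$. The coordinate $\theta$ is a 2-Lipschitz function on $\mathcal M$. An in-manifold attack of size $r$ on $f_0$ therefore requires $|\theta|\le2r$, which has probability at most $2r$. A 2-Lipschitz extension of $\theta$ to $\mathbb R^D$ obeys the same bound against ambient attacks.

**A Normal Perturbation Erases the Last Coordinate.** The unit vector $\nu=(0,-a(g)\sin\alpha,\cos\alpha)$ is normal to $\mathcal M$. For $|\theta|\le\varrho$ we have $b_1=Y\varrho\sin\alpha$ and $b_2=Y\varrho(1-\cos\alpha)$. Hence
$$X':=X-\frac{b_2}{(1+\omega)\cos\alpha}\,\nu=\frac{\big(g,\ \varrho\tan\alpha\cdot Ya(g),\ 0\big)}{1+\omega}.$$
Moreover $0<|X'-X|\le\varrho(\sec\alpha-1)\le\theta^2/\varrho$ when $\theta\neq0$. So $X'$ is an admissible normal attack with probability $1-o(1)$. Set $X'=0$ when $|\theta|>\varrho$. Then $X'$ is a function of $(g,|\theta|,Y\tilde a(g))$.

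**Normal Risk Is Close to One Half.** Let $g_1,\dots,g_n$ come from the training sample, where $n\le d^{k/4}$, and let $g_0=g$ come from the test point. Condition on all the latent variables. Then $\sqrt m\,(\tilde a(g_i))_{i=0}^n$ is a centered Gaussian vector with covariance $(I+E)\otimes I_m$, where $E_{ii}=0$ and $E_{ij}=\langle\psi(g_i),\psi(g_j)\rangle^k$ for $i\ne j$. We have
$$|\langle\psi(g_i),\psi(g_j)\rangle|\le4|\langle\xi_i,\xi_j\rangle|+\big|1-|\xi_i|^2\big|,$$
and the right side has $L^{2k}$ norm $O_k(d^{-1/2})$. Therefore $\mathbb E|E|=O_k\big((n+1)d^{-k/2}\big)$.

If $|E|\le1/2$, the relative entropy of this Gaussian with respect to the standard one is $\frac m2(\operatorname{tr}E-\log\det(I+E))\le\frac m2|E|^2$. By Pinsker's inequality, their total variation distance is at most $2\sqrt m\,|E|$. This bound is trivial when $|E|>1/2$. Its mean is $O_k(d^{1-k/4})=o(1)$.

Up to an error $o(1)$, we may thus replace the $\tilde a(g_i)$ by independent centered Gaussian vectors. After this replacement, the training sample and $X'$ are jointly independent of $Y$, so $Y\hat f(X')\le0$ with probability at least $1/2$. Discard the irregular $A$ and the inadmissible attacks, and average over $A$. Some regular $A$ then has $\mathbb E R^{nor}_{adv}(\hat f,\epsilon)\ge1/2-o(1)$. ∎

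## 3 CONCLUSION

For smooth generative data, the risk caused by leaving the manifold can be removed with polynomially many samples, without knowledge of the manifold and without assumptions on the labels. For nearly isometric generators the degree of the polynomial is proportional to the squared curvature, and normal perturbations alone can force this degree.

Three questions remain open: when the learner can be made computationally efficient, whether the exponent $\kappa^2$ holds in Theorem 1(i) for every distortion, and whether the result extends to manifolds of arbitrary topology under an isoperimetric assumption.

## Appendix A: PROOF OF THEOREM 1

Write $\mathcal G=\mathcal G(L,\lambda,\kappa)$. For a function $v$ on $\mathbb R^d$ with values in a Euclidean space, put $\|v\|_r=(\mathbb E|v(G)|^r)^{1/r}$. Let $\Pi_k$ be the orthogonal projection onto polynomials of degree at most $k$. We use the following standard Gaussian facts, which pass from scalar to vector-valued functions with the same constants.

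For $v$ in the Gaussian Sobolev space,
$$\|v-\Pi_kv\|_2\le\frac{\|\nabla v\|_2}{\sqrt{k+1}},\qquad\nabla\Pi_{k+1}v=\Pi_k\nabla v.\tag{2}$$
The case $k=0$ of the first statement is the Poincaré inequality. For a polynomial $v$ of degree at most $k$,
$$\|\nabla v\|_2\le\sqrt k\,\|v\|_2,\qquad\|v\|_4\le3^{k/2}\|v\|_2.\tag{3}$$

**Definition 4 (Proxy).** Let $0<\eta\le1/(4L^2)$ and $F,F'\in\mathcal G$. A point $u$ is *good* if
$$\Omega(u):=\|DF(u)-DF'(u)\|+\frac{|F(u)-F'(u)|}{\rho}\le\eta.$$
We call $F'$ an *$\eta$-proxy* for $F$ if $G$ is good with probability at least $1-\eta$.

### A.1 Finding a Proxy

Put
$$b=\eta^4/196,\qquad k=\lceil\kappa^2/b^4\rceil,\qquad\zeta=6^{-k}b.$$
The point of the first lemma is that it controls an operator norm although $k$ does not depend on $d$ or $D$.

**Lemma 1.** *If $F,F'\in\mathcal G$ and $\|\Pi_{2k+1}(F-F')\|_2\le\zeta$, then $F'$ is an $\eta$-proxy for $F$.*

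*Proof.* Let $A=DF-DF'$ and $B=A^\top A$. Then $\|A\|\le2$. In operator norm, $A$ is $(2/\rho)$-Lipschitz and $B$ is $(8/\rho)$-Lipschitz.

*A regular substitute for the top eigenvector.* Let $\sigma=\sigma(u)$ be the unique number larger than $\|B(u)\|$ for which $S=(\sigma I-B)^{-1}$ satisfies $\operatorname{tr}S^2=d/b^2$. Put $V=bS/\sqrt d$, so that $|V|=1$. By the implicit function theorem, $V$ is a smooth function of $B$. Since $B$ is bounded and Lipschitz, $V$ is Lipschitz in $u$.

Cauchy–Schwarz gives $\operatorname{tr}S\le d/b$. Hence
$$|AV|^2=\operatorname{tr}(BV^2)=\sigma-\frac{b^2}{d}\operatorname{tr}S\ge\|A\|^2-b.\tag{4}$$

To bound $\nabla V$, fix a point at which $B$ is differentiable. Use the eigenbasis of $B$ at that point as a fixed basis, and let $s_i>0$ be the eigenvalues of $S$ there. Each entry $B_{ij}$ is an $(8/\rho)$-Lipschitz scalar function, so $|\nabla B_{ij}|\le8/\rho$. We have $\partial_lS=S(\partial_lB-\partial_l\sigma\,I)S$. Differentiating $\operatorname{tr}S^2=d/b^2$ gives
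$$\nabla\sigma=\frac{\sum_is_i^3\,\nabla B_{ii}}{\sum_is_i^3},$$
so $|\nabla\sigma|\le8/\rho$. Therefore
$$|\nabla V|^2=\frac{b^2}d\sum_{i,j}s_i^2s_j^2\,\big|\nabla B_{ij}-\mathbf 1_{i=j}\nabla\sigma\big|^2\le\frac{b^2}{d}\cdot\frac{d^2}{b^4}\cdot\frac{256\kappa^2}{d}=\Big(\frac{16\kappa}b\Big)^2.\tag{5}$$

*Testing $A$ against $V$.* Let $W=AV$, so $|W|\le2$. Since $\sum_l\|\partial_lA\|^2\le4\kappa^2$, (5) gives $|\nabla W|\le2\kappa+32\kappa/b$. Put $V_0=\Pi_kV$ and $W_0=\Pi_kW$. Then
$$\mathbb E|W|^2=\mathbb E\langle W,AV\rangle\le\mathbb E\langle W_0,AV_0\rangle+2\|W-W_0\|_2+4\|V-V_0\|_2.$$
By (2), the last two terms sum to at most $132\kappa/(b\sqrt k)\le132b$. The matrix $W_0V_0^\top$ is a polynomial of degree at most $2k$. Thus (2) and (3) give
$$\mathbb E\langle W_0,AV_0\rangle=\mathbb E\langle W_0V_0^\top,\Pi_{2k}A\rangle\le\|W_0\|_4\|V_0\|_4\|\Pi_{2k}A\|_2\le2\cdot3^k\sqrt{2k+1}\,\zeta\le2b.$$
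With (4), we obtain $\mathbb E\|A\|^2\le135b$.

*Conclusion.* Since $|A|^2\le4d$, (2) gives
$$\|F-F'\|_2^2\le\zeta^2+\frac{4d}{2k+2}\le\frac{3d}k\le3b^4\rho^2.$$
Hence $\mathbb E\Omega\le\sqrt{135b}+\sqrt3\,b^2\le14\sqrt b=\eta^2$. Markov's inequality finishes the proof. ∎

**Lemma 2.** *There is $C=C(\eta)$ such that, from $d^{C\kappa^2}$ unlabeled samples, one can construct a list $\mathcal L\subset\mathcal G$ with at most $\exp(d^{C\kappa^2})$ elements that contains an $\eta$-proxy for $F$ with probability at least $1-\eta$.*

*Proof.* Let $N\le(d+1)^{2k+1}$ be the number of orthonormal Hermite polynomials of degree at most $2k+1$. Draw $X_0,\dots,X_n$. Put $H=F-X_0$, and let $E$ be the span of the vectors $X_i-X_0$. Define
$$\Sigma=\mathbb E_G\,H(G)H(G)^\top,\qquad\hat\Sigma=\frac1n\sum_{i=1}^n(X_i-X_0)(X_i-X_0)^\top.$$
As $F$ is 1-Lipschitz, $\mathbb E|\hat\Sigma-\Sigma|^2\le\mathbb E|X_1-X_0|^4/n\le8d^2/n$ and $\mathbb E\|H\|_2^2\le2d$. So with probability at least $1-\eta$,
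$$\|\hat\Sigma-\Sigma\|\le\beta^2:=\frac{4d}{\sqrt{\eta n}},\qquad\|H\|_2\le2\sqrt{d/\eta}.$$

Assume this event. For a unit vector $e\perp E$ we have $\hat\Sigma e=0$, and hence $\|\langle e,H\rangle\|_2\le\beta$. Every Hermite coefficient of $H$ is therefore within $\beta$ of $E$.

For $F'\in\mathcal G$, let $c(F')\in(\mathbb R^D)^N$ list the Hermite coefficients of $F'-X_0$ up to degree $2k+1$. Take $n$ minimal with $\sqrt N\beta\le\zeta/5$. Then $c(F)$ is within $\zeta/5$ of the ball of radius $2\sqrt{d/\eta}$ in $E^N$. This ball has a $(\zeta/5)$-net of size at most $(1+20\sqrt{d/\eta}/\zeta)^{nN}$.

For each net point, add to $\mathcal L$ one generator $F'\in\mathcal G$ with $c(F')$ at distance less than $\zeta/2$ from it, if there is one. The choice can be made from a fixed countable $L^2$-dense subset of $\mathcal G$. Some net point is within $2\zeta/5$ of $c(F)$. Its representative satisfies $|c(F)-c(F')|\le\zeta$, so it is a proxy by Lemma 1.

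Both $n$ and the logarithm of the size of the net are $d^{O_\eta(k)}$, and $k=O_\eta(\kappa^2)$. ∎

The list consists of actual members of $\mathcal G$, rather than polynomial truncations. This matters below, where we evaluate a proxy at points whose law we do not control.

### A.2 The Encoder

For an injective matrix $J$, write $J^+=(J^\top J)^{-1}J^\top$.

**Lemma 3.** *Each $F'\in\mathcal G$ has a $2L$-Lipschitz map $\Psi=\Psi_{F'}:\mathbb R^D\to\mathbb R^d$, with $\Psi\circ F'=\mathrm{id}$, such that the following holds. If $F\in\mathcal G$, $u$ is good, $J=DF(u)$ and $|z|\le\eta\rho$, then*
$$\big|\Psi(F(u)+z)-\Psi(F(u))-J^+z\big|\le29L^4\eta\,|z|.\tag{6}$$

*Proof.* The set $F'(\mathbb R^d)$ is closed by (A1). Let $x_1,x_2$ be within $\rho/(2L^2)$ of it, with nearest points $F'(v_1),F'(v_2)$. Put
$$\nu_i=x_i-F'(v_i),\qquad h=v_2-v_1,\qquad\xi=F'(v_2)-F'(v_1).$$
Minimality gives $DF'(v_i)^\top\nu_i=0$. By (A2), $|\xi-DF'(v_i)h|\le|h|^2/(2\rho)$. Hence $|\langle\nu_i,\xi\rangle|\le|h|^2/(4L^2)\le|\xi|^2/4$. It follows that $\langle x_2-x_1,\xi\rangle\ge|\xi|^2/2$, so
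$$|\xi|\le2|x_2-x_1|,\qquad|h|\le2L|x_2-x_1|.$$
The latent coordinate of the nearest point is thus unique and $2L$-Lipschitz on this tubular neighborhood. Let $\Psi$ be an extension to $\mathbb R^D$ with the same Lipschitz constant, which exists by Kirszbraun's theorem.

Now take $x_1=F(u)$ and $x_2=x_1+z$. Both are within $2\eta\rho\le\rho/(2L^2)$ of $F'(u)$. So $|\nu_i|\le2\eta\rho$ and $|v_i-u|\le4L\eta\rho$. On the segment $[v_1,v_2]$ we therefore have $\|DF'-J\|\le5L\eta$, which gives
$$|\xi-Jh|\le5L\eta|h|.$$
Next,
$$DF'(v_1)^\top(\nu_2-\nu_1)=\big(DF'(v_1)-DF'(v_2)\big)^\top\nu_2$$
has norm at most $2\eta|h|$. Since $|\nu_2-\nu_1|=|z-\xi|\le3|z|$, we get
$$|J^\top(\nu_2-\nu_1)|\le2\eta|h|+15L\eta|z|.$$
Now $z-Jh=(\xi-Jh)+(\nu_2-\nu_1)$ and $|h|\le2L|z|$. Hence $|J^\top(z-Jh)|\le29L^2\eta|z|$. Multiplying by $(J^\top J)^{-1}$, whose norm is at most $L^2$, proves (6). ∎

Let $F'$ be an $\eta$-proxy for $F$, and put $U=\Psi\circ F$. This map is $2L$-Lipschitz. Apply (6) with $z=F(u+e)-F(u)$ and let $e\to0$. This gives $\|DU-I\|\le29L^4\eta$ at almost every good point. Elsewhere $\|DU-I\|\le3L$. Consequently
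$$\big(\mathbb E\|DU(G)-I\|^4\big)^{1/4}\le32L^4\eta^{1/4}.\tag{7}$$
There is a good point $u_0$ with $|u_0|\le2\sqrt d$, and it satisfies $|U(u_0)-u_0|\le2L\eta\rho\le\sqrt d$. Since $U$ is $2L$-Lipschitz,
$$\mathbb E|U(G)|^j\le C(j,L)\,d^{j/2}\qquad(j\ge1).\tag{8}$$

### A.3 Polynomials of the Code

**Lemma 4.** *Let $p$ be a polynomial on $\mathbb R^d$ of degree at most $q$ with $\|\nabla p\|_2\le1$. There is a polynomial $Q$ of degree at most $q$ such that, for every $\ell>0$,*
$$\mathbb E\sup_{|h|\le\ell}\big|Q(U(G)+h)-p(G+h)\big|\le C(q,L)\,e^{\ell}\eta^{1/4}.$$
*Its coefficients are bounded by $C(q,L)(1+|\mathbb Ep|)\,d^{q/2}$.*

*Proof.* We choose the symmetric tensors $c_j=\nabla^jQ(0)$ so that $\mathbb E\nabla^jQ(U(G))=\mathbb E\nabla^jp(G)$ for $0\le j\le q$. These equations read
$$c_j+\sum_{i=1}^{q-j}\frac1{i!}\,c_{j+i}\big[\mathbb E\,U(G)^{\otimes i}\big]=\mathbb E\nabla^jp(G).$$
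They determine $c_q,c_{q-1},\dots,c_0$ in turn. By (3), (8) and downward induction,
$$|c_j|\le C(q,L)(1+|\mathbb Ep|)\,d^{(q-j)/2}.$$
This proves the bound on the coefficients.

Let $e_j=(\nabla^jQ)\circ U-\nabla^jp$. Each $e_j$ has mean zero, and $e_q=0$ because it is constant. By the chain rule, with contraction in the last index,
$$\nabla e_j=e_{j+1}\,DU+\nabla^{j+1}p\,(DU-I).$$
By (3), $\|\nabla^{j+1}p\|_4\le(3q)^{q/2}$. The Poincaré inequality, Hölder's inequality and (7) now give
$$\|e_j\|_2\le2L\|e_{j+1}\|_2+32L^4(3q)^{q/2}\eta^{1/4}.$$
Hence $\|e_j\|_2\le C(q,L)\eta^{1/4}$ for all $j$. By Taylor's formula, the supremum in the statement is at most $\sum_j\ell^j|e_j(G)|/j!$. ∎

Let $T_t$ be the Ornstein–Uhlenbeck semigroup,
$$T_t\varphi(u)=\mathbb E\,\varphi\big(e^{-t}u+\sqrt{1-e^{-2t}}\,Z\big),\qquad Z\sim N(0,I_d).$$

**Lemma 5.** *For $t,\ell,a>0$ there is $q=q(t,\ell,a)$ with the following property. If $\varphi$ is 1-Lipschitz on $\mathbb R^d$, then $p=\Pi_qT_t\varphi$ satisfies $\|\nabla p\|_2\le1$ and*
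$$\mathbb E\sup_{|h|\le\ell}|p(G+h)-T_t\varphi(G+h)|\le a.$$
*Moreover, $T_t\varphi$ is 1-Lipschitz and $\|T_t\varphi-\varphi\|_2\le\sqrt t$.*

*Proof.* Let $\varphi_m$ be the Hermite component of $\varphi$ of degree $m$. Then $\sum_mm\|\varphi_m\|_2^2\le1$ and $T_t\varphi=\sum_me^{-tm}\varphi_m$. This gives $\|\nabla p\|_2\le1$. Since $(1-e^{-tm})^2\le tm$, it also gives $\|T_t\varphi-\varphi\|_2\le\sqrt t$. The Lipschitz bound follows from the definition of $T_t$.

For $m\ge1$, Taylor's formula and (3) give
$$\mathbb E\sup_{|h|\le\ell}|\varphi_m(G+h)|\le\sum_j\frac{\ell^jm^{j/2}}{j!}=e^{\ell\sqrt m}.$$
So the series for $T_t\varphi$ converges uniformly on almost every ball of radius $\ell$, and by continuity its sum there is $T_t\varphi$. Choose $q$ with $\sum_{m>q}e^{-tm+\ell\sqrt m}\le a$. ∎

### A.4 A Finite Class of Robust Score Functions

Set $\Lambda=1$ in case (i) of Theorem 1 and $\Lambda=\lambda$ in case (ii). From now on, a *constant* may depend on $L,\epsilon,\delta$, and in case (i) also on $\kappa$. Put $r'=(1+\delta/2)\Lambda\epsilon$.

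**Lemma 6.** *There are constants $\eta\le\delta/10$ and $C$, and a set $\mathcal Q$ of at most $\exp(d^C)$ polynomials on $\mathbb R^d$, such that the following holds for $d\ge C\kappa^2$. Let $F'$ be an $\eta$-proxy for $F$, and let $s:\mathbb R^D\to\mathbb R$ be 1-Lipschitz with $|s|\le1+2L\epsilon$. Then some $Q\in\mathcal Q$ satisfies*
$$\mathbb P\Big(\sup_{|z|\le\epsilon}\big|Q(\Psi_{F'}(X+z))-s(X)\big|\ge r'\Big)\le\frac\delta4.$$

*Proof.* Put $a=\delta^2\epsilon/100$ and $\ell=2L\epsilon$. We choose the parameters in the following order.

1. Take $t>0$ with $\sqrt t\le a$. In case (i), also require $L\epsilon\kappa\sqrt{2t}\le a$.
2. Take $q=q(t,\ell,a)$ from Lemma 5.
3. Take $\eta\le\min(\delta/10,1/(4L^2))$ so small that the error in Lemma 4 and the number $29L^4\eta\epsilon$ are both at most $a$.

In case (ii), none of these choices involves $\kappa$. We assume $d\ge(\kappa\epsilon/\eta)^2$, that is, $\epsilon\le\eta\rho$.

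Apply Lemma 5 to $\varphi=s\circ F$ to get $p$, and Lemma 4 to get $Q$. Since $\mathbb Ep=\mathbb E\varphi$ is bounded by a constant, the coefficients of $Q$ lie in $[-d^{C'},d^{C'}]$ for a constant $C'$. Round them to multiples of $d^{-C'}$. For $|h|\le\ell$, this changes $Q(U(G)+h)$ by at most
$$d^{-C'}(d+1)^q\,(1+\ell+|U(G)|)^q.$$
By (8), this has mean at most $a$ when $C'$ is a large enough integer. Let $\mathcal Q$ consist of all polynomials of degree at most $q$ with such coefficients. It does not depend on $F$, $F'$ or $s$, and it has at most $\exp(d^C)$ elements.

Suppose $G$ is good and $|z|\le\epsilon$. Put
$$J=DF(G),\qquad h=J^+z,\qquad h'=\Psi(X+z)-U(G).$$
Then $|h'|\le\ell$ and $|h|\le\lambda\epsilon$, and (6) gives $|h-h'|\le a$. Consider the chain
$$Q(U(G)+h'),\quad p(G+h'),\quad T_t\varphi(G+h'),\quad T_t\varphi(G+h),\quad T_t\varphi(G),\quad\varphi(G).$$
It starts at $Q(\Psi(X+z))$ and ends at $s(X)$. The first, second, third and fifth differences are bounded, uniformly in $z$, by random variables with means at most $2a$, $a$, $a$ and $a$.

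In case (ii), the fourth difference is at most $|h|\le\lambda\epsilon$.

In case (i), put $G'=e^{-t}G+\sqrt{1-e^{-2t}}\,Z$. The matrix $JJ^+$ is an orthogonal projection, so $|Jh|\le\epsilon$. As $s$ is 1-Lipschitz, (A2) gives
$$|T_t\varphi(G+h)-T_t\varphi(G)|\le\mathbb E_Z\big|F(G'+e^{-t}h)-F(G')\big|\le\epsilon+\frac{L\epsilon}{\rho}\big(\mathbb E_Z|G'-G|+L\epsilon\big).$$
Since $\mathbb E|G'-G|^2\le2td$, the last term has mean at most $L\epsilon\kappa\sqrt{2t}+L^2\epsilon\eta\le2a$.

In both cases, for good $G$ the supremum in the statement is at most $\Lambda\epsilon+\mathcal E$, where $\mathcal E\ge0$ and $\mathbb E\mathcal E\le7a$. The probability in question is therefore at most
$$\eta+\mathbb P(\mathcal E\ge\delta\epsilon/2)\le0.1\,\delta+0.14\,\delta\le\delta/4.\qquad∎$$

### A.5 Completing the Proof

**The learner.** Use one sample to construct the list $\mathcal L$ of Lemma 2, with $\eta$ from Lemma 6. Put
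$$\mathcal H=\{Q\circ\Psi_{F'}:\ F'\in\mathcal L,\ Q\in\mathcal Q\}.$$
On a second sample, return a minimizer $\hat f\in\mathcal H$ of the empirical adversarial risk with budget $\epsilon$. If $\mathcal L$ is empty, return any classifier.

**A Lipschitz competitor.** Let $r=(1+\delta)\Lambda\epsilon$, and choose $f$ with $R^{in}_{adv}(f,r)\le R^{in}_*(r)+\delta/4$. Define
$$A_\pm=\{x\in\mathcal M:\ \pm f>0\text{ on }B_r(x)\cap\mathcal M\}.$$
We claim that these sets are at distance at least $2r'$. Suppose that $F(u_+)\in A_+$ and $F(u_-)\in A_-$ are within $2r'$ of each other. Then $|u_+-u_-|\le2Lr'$. By (A2), the point $F((u_++u_-)/2)$ is within $(Lr')^2/(2\rho)$ of their Euclidean midpoint. For $d\ge C\kappa^2$ this is at most $r-r'$. The point is then within $r$ of both $F(u_+)$ and $F(u_-)$, so $f$ is both positive and negative there. This contradiction proves the claim.

It follows that
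$$s(x)=\min\{\operatorname{dist}(x,A_-),\,2r'\}-r'$$
equals $\pm r'$ on $A_\pm$. It is 1-Lipschitz and bounded by $r'\le2L\epsilon$. Thus $Ys(X)=r'$ with probability at least $1-R^{in}_*(r)-\delta/4$.

**The risk bound.** With probability at least $1-\eta$, the list contains a proxy. Lemma 6 then provides $f_1\in\mathcal H$ such that, outside an event of probability $\delta/4$, we have $|f_1(X+z)-s(X)|<r'$ for all $|z|\le\epsilon$. When also $Ys(X)=r'$, the classifier $f_1$ is correct on all of $B_\epsilon(X)$. Hence
$$R_{adv}(f_1,\epsilon)\le R^{in}_*(r)+\delta/2.$$

By Hoeffding's inequality and a union bound, $8\delta^{-2}\log(4|\mathcal H|/\delta)$ examples estimate all adversarial risks in $\mathcal H$ within $\delta/4$, with probability at least $1-\delta/2$. So with probability at least $1-\delta$,
$$R_{adv}(\hat f,\epsilon)\le R^{in}_*(r)+\delta.$$

By Lemmas 2 and 6, the total sample size is at most $d^{C\kappa^2}$ for a constant $C$. In case (ii) this constant does not depend on $\kappa$. In case (i) we absorb $\kappa^2$ into it. ∎

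## Appendix B: ADDITIONAL CONSEQUENCES

### B.1 Lipschitz Regression

**Corollary 2.** *Let $X=F(G)$ with an unknown $F\in\mathcal G(L,L,\kappa)$. Let $Y\in[-1,1]$, and suppose that $s(x)=\mathbb E[Y\mid X=x]$ is 1-Lipschitz on $\mathcal M$. There is $C=C(L,\delta)$ such that, for $d\ge C\kappa^2$, a sample of size $d^{C\kappa^2}$ yields $\hat s$ with $\mathbb E_X(\hat s(X)-s(X))^2\le\delta$, with probability at least $1-\delta$.*

*Proof.* Extend $s$ to a 1-Lipschitz function from $\mathbb R^D$ to $[-1,1]$. Apply Lemma 6 in case (ii) with $\epsilon=\delta/(2L)$, so that $r'\le\delta$. Clip the members of $\mathcal H$ to $[-1,1]$. If the list contains a proxy, one of them has squared error at most $\delta^2+4\cdot\delta/4\le2\delta$. By Hoeffding's inequality, least squares over this finite class has error at most $3\delta$. Replace $\delta$ by $\delta/3$. ∎

### B.2 Embedded Spheres

**Corollary 3.** *Let $F:\mathbb R^d\to\mathbb R^D$ be 1-Lipschitz and satisfy (A2). Assume the lower bound in (A1) only for $u,v\in\sqrt d\,S^{d-1}$. Let $X$ be the image under $F$ of a uniform point of this sphere. Then Theorem 1(i) holds with $R_*$ in place of $R^{in}_*$.*

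*Proof.* Divide all lengths by $\sqrt d$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[1/2,2]$ and vanishes outside $[1/4,4]$. For $r\ge0$ and a unit vector $\omega$, put
$$\tilde F(r\omega)=\Big(F(0)+\chi(r)\big(F(\omega)-F(0)\big),\ \ (1-\chi(r))\,r\omega,\ \ \sqrt{1+r^2}\Big).$$
Both $\tilde F$ and $D\tilde F$ are Lipschitz, with constants depending only on $\kappa$.

We check the lower Lipschitz bound at two points $r\omega$ and $r'\omega'$. If both radii are at most $1/4$, the middle block is the identity. Otherwise the last block controls $|r-r'|$. At a common radius $r$, the first block controls $r|\omega-\omega'|$ when $\chi(r)\ge1/2$, and the middle block does so when $\chi(r)\le1/2$. The triangle inequality through $r\omega'$ combines these bounds. After restoring the scale, a constant multiple of $\tilde F$ thus belongs to a class $\mathcal G(L',L',\kappa')$, where $L',\kappa'$ depend only on $L,\kappa$.

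The learner pads each input with $d$ zeros and an independent copy of $\sqrt{d+|G|^2}$. The padded input is within $e^{-cd}$ of $\tilde F(G)$ in total variation, which is negligible for a sample of polynomial size. Padding does not increase $R_*$, because a classifier can ignore the new coordinates. So Theorem 1(i) applies to the padded problem.

Now set the $d$ added coordinates of the learned classifier to zero, and freeze the last coordinate at an independent random value. This gives a classifier on $\mathbb R^D$ whose expected risk is at most the padded risk. By Markov's inequality, its risk exceeds this expectation by at most $\delta$ with probability at least $\delta/2$. Draw $O(\delta^{-1}\log(2/\delta))$ values, select the best on a validation sample, and rescale $\delta$. ∎
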